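# Telling a Linear RNN from a Convolution: The Threshold at Length $n^{2/5}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomly initialized linear recurrent neural network (RNN) is known to become a scaled 1D convolution when its width $n$ tends to infinity at a fixed sequence length $T$. We ask how long the sequences must be before the input-output map of a single network reveals the difference. With $n_x$ input and $n_y$ output channels, we prove that the total variation distance between the two models at initialization is within absolute constant factors of $\min(1,n_xn_yT^{5/2}/n)$. For fixed channels the transition therefore occurs at $T\asymp n^{2/5}$, before the scale $\sqrt n$ at which infinite-width signal propagation fails. We compute the limiting distance throughout the critical window, and show that an optimal test is a centered fourth Schatten norm of the Hankel matrix of the impulse response. The same limiting distance holds after both models are trained by gradient flow for any fixed time.

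## 1 Introduction

Wide neural networks are usually studied through a simpler limiting model. For linear RNNs, Emami, Sahraee-Ardakan, Pandit, Rangan and Fletcher [E+21] identified that model. It is a 1D convolution whose coefficients start as independent Gaussians and are trained at lag-dependent rates. Their equivalence holds for a fixed sequence length as the number $n$ of hidden units tends to infinity.

The two models are nevertheless different kinds of object. A convolution has a new free coefficient at every lag, while an RNN generates all lags from $n$ states. Given one network as a black box, how long an input is needed to discover that it is a recurrence? With one input and one output channel, $2n+1$ steps suffice, because the Hankel matrix of an $n$-state system has rank at most $n$. Results on signal propagation suggest the shorter length $\sqrt n$.

We show that the answer is $n^{2/5}$. Below this length no experiment can separate the two models. Above it, one explicit quartic statistic does.

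**Main Contributions:**

- We determine the total variation distance at initialization, up to absolute constants, for every width, length and number of channels (Theorem 3.1).
- In the critical window we find the exact limiting distance and the likelihood ratio. The latter identifies the leading bias that finite width adds to the distribution of filters (Theorem 3.2).
- We prove that training for a fixed time changes neither the threshold nor the limiting distance (Theorem 4.1).

**Prior Work.** Gaussian and kernel limits of RNNs at fixed length appear in [Yan19, AWBB20, E+21]. Convergence rates are known for feedforward networks [F+23] and for tensor programs, including unrolled RNNs [AMT26]. Finite-width corrections for RNNs were derived by field theory in [S+21].

For growing length, Bar et al. [B+25] found an instability at scale $\sqrt n$. Seleznova [Sel26] computed the mean hidden-state energy exactly for complex weights and showed that it follows the infinite-width prediction precisely when $T=o(\sqrt n)$. These results concern second moments. We study the entire law of the input-output map, which separates from its limit earlier.

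The case $T=1$ is a product of two Gaussian matrices. For it, Li and Woodruff [LW21] bound the distance by $O(\sqrt{n_xn_y/n})$ and use the fourth Schatten norm as a test; see also [BBH21] for bipartite Wishart matrices. Our result is an analogue, for powers of one matrix, of the Wishart-to-GOE transition [BDER16, JL15], whose critical window was computed in [RR16].

Several of our tools are classical. We use Gaussian conditioning, as [E+21] does, to obtain a reduced matrix model in the manner of [Tro84]. We identify the likelihood ratio by the second moment argument behind small subgraph conditioning [Jan95]. Training is handled by the change-of-density formula for Gaussian measures under flows [Cru83].

## 2 The Two Models and the Hankel Statistic

**Linear RNNs.** Following [E+21], let
$$h_t=n^{-1/2}Wh_{t-1}+Fx_t,\qquad y_t=n^{-1/2}Ch_t,\qquad h_{-1}=0,$$
with $x_t\in\mathbb R^{n_x}$, $h_t\in\mathbb R^n$ and $y_t\in\mathbb R^{n_y}$. The entries of $W,F,C$ are initialized as independent centered Gaussians with variances $\nu_W,\nu_F,\nu_C>0$. Then $y_t=\sum_{j\le t}L_jx_{t-j}$, where
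$$L_j=n^{-(j+1)/2}CW^jF .$$
Knowing the input-output map on sequences of length $T$ is equivalent to knowing $L=(L_0,\dots,L_{T-1})$.

**The Convolutional Limit.** Put
$$v_j=\nu_C\nu_F\nu_W^j,\qquad \omega_j=\frac j{\nu_W}+\frac1{\nu_F}+\frac1{\nu_C},\qquad \rho_j=\omega_jv_j .$$
The scaled convolution has coefficients $L_j=\sqrt{\rho_j}\,\theta_j$ with trainable $\theta_j$. It is initialized so that all entries are independent, those of $L_j$ being $\mathcal N(0,v_j)$. By [E+21, Theorem 3.3], for fixed $T$ the RNN has this initial law and the same tangent kernel in the limit $n\to\infty$.

Normalize $X_j=L_j/\sqrt{v_j}$ and write $X=[X_0,\dots,X_{T-1}]$. Let $\mathsf P$ be the initial law of $X$ for the RNN, and $\mathsf Q$ its standard Gaussian law for the convolution. Neither depends on $\nu_W,\nu_F,\nu_C$. We use
$$\mathrm{TV}(\mathsf P,\mathsf Q)=\sup_B|\mathsf P(B)-\mathsf Q(B)|.$$
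The smallest possible sum of the two error probabilities of a test is $1-\mathrm{TV}$.

**The Hankel Statistic.** Let $H$ be the block Hankel matrix $(X_{i+j})_{0\le i,j<T}$, with $X_k=0$ for $k\ge T$. For a polynomial $f$ in the entries of $X$, write ${:}f{:}$ for its Wick ordering, which replaces each power of an entry by the monic Hermite polynomial of that degree. Define
$$Y=\frac1{4n}\,{:}\operatorname{tr}\big[(H^{\mathsf T}H)^2\big]{:}\,. \tag{1}$$

## 3 Distance at Initialization

### 3.1 Order of the Distance

**Theorem 3.1.** *There are absolute constants $c_1,c_2>0$ such that, for all positive integers $n,n_x,n_y,T$,*
$$c_1\min(1,\delta)\le \mathrm{TV}(\mathsf P,\mathsf Q)\le c_2\min(1,\delta),\qquad \delta=\frac{n_xn_yT^{5/2}}n .$$

*Proof.* See Appendix B.3. ∎

Width $n_xn_yT$ suffices to represent every convolution of length $T$ [E+21, Proposition 2.1]. To reproduce the law of a random convolution, the width must exceed this by a factor much larger than $T^{3/2}$.

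### 3.2 The Critical Window

**Theorem 3.2.** *Fix $n_x,n_y$, and let $n\to\infty$ with $T^{5/2}/n\to\gamma\in[0,\infty]$. Put*
$$s=\gamma\sqrt{\frac{n_xn_y(n_xn_y+1)}{60}} .$$

*(a) We have $\mathrm{TV}(\mathsf P,\mathsf Q)\to\operatorname{erf}(s/\sqrt8)$, where $\operatorname{erf}(\infty)=1$.*

*(b) If $0<\gamma<\infty$, then $Y$ converges in law to $\mathcal N(0,s^2)$ under $\mathsf Q$ and to $\mathcal N(s^2,s^2)$ under $\mathsf P$. Moreover, in $\mathsf Q$-probability,*
$$\log\frac{d\mathsf P}{d\mathsf Q}-\Big(Y-\frac{s^2}2\Big)\to0 .$$
*In particular, declaring "RNN" when $Y>s^2/2$ is asymptotically optimal.*

*Proof.* See Appendix B.4. ∎

For one input and one output the limiting distance is $\operatorname{erf}(\gamma/\sqrt{240})$. The exponent comes from a count. Reusing $W$ creates a fourth cumulant, typically of order $T/n$, among the lags $i,j,k,l$ whenever $i+j=k+l$. There are about $T^3$ such quadruples, so the squared cumulants sum to about $T^5/n^2$.

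Part (b) describes a bias that the infinite-width model does not have. The trace in (1) is the sum of fourth powers of the Hankel singular values of the normalized filter. Up to the lower-degree terms of the Wick ordering, finite width thus favors filters whose Hankel spectrum is concentrated on a few modes. At this length the Gram matrix of the normalized hidden states still tends to the identity in operator norm (Lemma B.1).

## 4 Distance after Training

Train both models by gradient flow on the loss
$$\ell(L)=\tfrac12\|\mathbf y-\mathcal AL\|^2,$$
where the linear operator $\mathcal A$ convolves $L$ with the training inputs. The RNN is trained in $(W,F,C)$ and the convolution in $(\theta_j)$. Let $\mathsf P_t$ and $\mathsf Q_t$ be the laws of $(L_0,\dots,L_{T-1})$ at time $t$.

**Theorem 4.1.** *Fix $n_x,n_y,\nu_W,\nu_F,\nu_C$ and $t\ge0$. Suppose the data are deterministic, $\|\mathcal A\|$ and $\|\mathbf y\|$ are bounded uniformly in $n$, and one of the following holds:*

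*(i) $\nu_W<1$;*

*(ii) the training sequences have a fixed length $T_0\le T$.*

*If $n\to\infty$ and $T^{5/2}/n\to\gamma\in[0,\infty]$, then, with $s$ as in Theorem 3.2,*
$$\mathrm{TV}(\mathsf P_t,\mathsf Q_t)\to\operatorname{erf}(s/\sqrt8).$$

*Proof.* See Appendix B.5. ∎

When $T=o(n^{2/5})$, the two trained models can therefore be coupled so that, with probability tending to one, they give exactly the same output on every input of length $T$. When $T/n^{2/5}\to\infty$, their laws are asymptotically singular.

Total variation allows observations of arbitrary precision, which is why $\nu_W$ does not enter. For fixed $\nu_W<1$, the test (1) reads exponentially small coefficients. They are of order one when $\nu_W=1-O(1/T)$. Theorems 3.1 and 3.2 cover that case, and Theorem 4.1(ii) covers $\nu_W=1$.

## 5 Conclusion

For fixed channels, the equivalence between linear RNNs and scaled convolutions holds in total variation exactly when $T=o(n^{2/5})$. Its first failure is visible in the Hankel spectrum. Our training result concerns gradient flow for a fixed time, and does not address times that grow with the width.

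## A Background on Gaussian Vectors and Matrices

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_r$ is the Schatten $r$-norm. Thus $\|\cdot\|_2$ is the Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$; we use these for tensors too. For a random matrix, put $[M]_4=(\mathbb E\|M\|_4^4)^{1/4}$. We use four standard facts.

**Concentration.** If $f$ is an $a$-Lipschitz function of a standard Gaussian vector, then $\log\mathbb Ee^{f-\mathbb Ef}\le a^2/2$. Also $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ for locally Lipschitz $f$ (Poincaré).

Suppose $a\to0$ and $\mathbb Ef^4\lesssim\delta^4$ with $\delta$ bounded. Concentration makes $\mathbb Ee^{2\lambda f^2}$ eventually bounded for each fixed $\lambda>0$. Since $e^x\le1+xe^x$,
$$\mathbb Ee^{\lambda f^2}\le1+\lambda(\mathbb Ef^4)^{1/2}(\mathbb Ee^{2\lambda f^2})^{1/2}=1+O(\delta^2). \tag{2}$$

**Noncommutative Khintchine inequality** [LP86]. If $M$ has centered jointly Gaussian entries and $r$ is even, then
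$$\mathbb E\|M\|_r^r\lesssim_r\operatorname{tr}\big[(\mathbb EMM^{\mathsf T})^{r/2}\big]+\operatorname{tr}\big[(\mathbb EM^{\mathsf T}M)^{r/2}\big].$$

**Wick polynomials.** For a symmetric $k$-tensor $\kappa$ and a standard Gaussian vector $\xi$, let $I_k(\kappa)={:}\langle\kappa,\xi^{\otimes k}\rangle{:}$. It has mean zero and variance $k!\|\kappa\|_2^2$. Hypercontractivity gives $\|I_4\|_{L^4}\le9\|I_4\|_{L^2}$.

By [NP05], a sequence $I_4(\kappa)$ with convergent positive variance is asymptotically normal if the contractions of $\kappa$ with itself over one, two and three indices tend to zero in Frobenius norm. Each contraction is $MM^{\mathsf T}$ for a flattening $M$ of $\kappa$ into a matrix. So it suffices that the $1|3$ and $2|2$ flattenings tend to zero in operator norm.

**Powers of $W$** [BY86]. For fixed $k$, almost surely $\limsup_n\|(W/\sqrt n)^k\|\le(k+1)\nu_W^{k/2}$.

## B Proofs

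### B.1 Reduction to a Gaussian Mixture

Write $p=n_x$ and $q=n_y$. Transposing every $X_j$ exchanges $p$ and $q$ and preserves $Y$, so assume $p\le q$. Except in B.5, take the three variances to be one. Put
$$m=Tp,\qquad\epsilon=T/\sqrt n,\qquad\alpha=\epsilon\sqrt p,\qquad\beta=m^{1/4}\alpha,\qquad\eta=\sqrt\alpha .$$
Then
$$\frac{mT}n=\alpha^2,\qquad\delta=q\sqrt T\alpha^2=q\epsilon m^{1/4}\beta,\qquad q\beta^4\le\delta^2. \tag{3}$$

We work along a sequence of parameters in one of two regimes.

- *Small regime:* $\delta\to0$, with $p,q,T$ otherwise arbitrary.
- *Critical regime:* $p,q$ are fixed, $n\to\infty$, and $T^{5/2}/n\to\gamma\in(0,\infty)$.

In both, $\delta$ is bounded, $\alpha\to0$, $q\epsilon^2\to0$ and $m/n\to0$. Also $m,q,n$ are bounded by powers of $1/\alpha$. Call a quantity *negligible* if it is $O(\alpha^k)$ for every $k$.

Let $A=W/\sqrt n$, $B=F/\sqrt n$ and $K=[B,AB,\dots,A^{T-1}B]$. Then $X=CK$. Given $K$, the $q$ rows of $X$ are independent $\mathcal N(0,K^{\mathsf T}K)$.

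Define the shift $J$ on $\mathbb R^m$ by $Je_k=e_{k+p}$, with $e_k=0$ for $k>m$. For $m\times m$ matrices put
$$\tau M=JMJ^{\mathsf T},\qquad\Sigma=\sum_{a=0}^{T-1}\tau^a=(1-\tau)^{-1}.$$
The map $\Sigma$ has norm at most $T$ in every Schatten norm. Let $Z$ be symmetric with independent centered Gaussian entries, of variance $1/n$ above the diagonal and $2/n$ on it. Put $D=\Sigma Z$.

The next lemma says that $K^{\mathsf T}K$ is close to $I+D$. It is proved in Appendix C.

**Lemma B.1.** *In either regime there is a random symmetric matrix $\Delta$, coupled with $K^{\mathsf T}K$ and $D$, with the following properties.*

*(a) $K^{\mathsf T}K=I+\Delta$ except with negligible probability, and $\|\Delta\|\le3\eta$ always. Moreover, $\Delta$ is an $O(\epsilon)$-Lipschitz function, in Frobenius norm, of a standard Gaussian vector.*

*(b) $\mathbb E\|D\|_r^r\lesssim_r m\alpha^r$ for even $r$, and $[\Delta-D]_4=o(\beta)$.*

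*(c) $\|\mathbb E\Delta\|_2\lesssim\beta^2$. In the critical regime, $\|\mathbb E\Delta\|_2\to0$.*

By (b), (3) and the inequality $\|M\|_2\le m^{1/4}\|M\|_4$,
$$q\epsilon\|\Delta\|_2=O(\delta),\qquad q\epsilon\|\Delta-D\|_2=o(\delta)\qquad\text{in }L^4. \tag{4}$$
For deterministic $M$, both $\langle\Delta,M\rangle$ and $\langle D,M\rangle$ have variance $O(\epsilon^2\|M\|_2^2)$.

Let $\widehat{\mathsf P}$ be the law of $X$ when its rows are, given $\Delta$, independent $\mathcal N(0,I+\Delta)$. Put $\widehat\Lambda=d\widehat{\mathsf P}/d\mathsf Q$. Since $\delta\ge\alpha^2$,
$$\mathrm{TV}(\mathsf P,\widehat{\mathsf P})=o(\delta). \tag{5}$$

### B.2 Two Moment Computations

Let $(\Delta',D')$ be an independent copy of $(\Delta,D)$. List the rows of $X$ in one vector $\mathbf x$, and write $\mathbf M=I_q\otimes M$ for an $m\times m$ matrix $M$. Let $\kappa$ be the symmetrization of the 4-tensor $\mathbb E[\mathbf D\otimes\mathbf D]$.

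The block rows of $H$ are $XJ^a$, so $\mathbf x^{\mathsf T}\mathbf D\mathbf x=\langle Z,H^{\mathsf T}H\rangle$. Averaging its square over $Z$ gives $\langle\kappa,\mathbf x^{\otimes4}\rangle=\frac2n\operatorname{tr}[(H^{\mathsf T}H)^2]$. Hence
$$Y=\tfrac18\,{:}\langle\kappa,\mathbf x^{\otimes4}\rangle{:}\,.$$
For symmetric matrices define
$$\psi(M,M')=\frac{q^2}8\langle M,M'\rangle^2+\frac q4\operatorname{tr}\big[(MM')^2\big].$$
Summing over the three pairings of four indices gives
$$\tfrac38\langle\kappa,\mathbf M\otimes\mathbf M\rangle=\mathbb E\psi(M,D'),\qquad s_n^2:=\mathbb E_{\mathsf Q}Y^2=\tfrac38\|\kappa\|_2^2=\mathbb E\psi(D,D'). \tag{6}$$

Under $\widehat{\mathsf P}$ we have $\mathbf x=\mathbf G\xi$, with $\mathbf G=(I+\boldsymbol\Delta)^{1/2}$ and $\xi$ an independent standard Gaussian vector. Wick ordering for a covariance $\mathbf M$ is the operator $\exp(-\frac12\nabla^{\mathsf T}\mathbf M\nabla)$. Changing the covariance from $I$ to $I+\boldsymbol\Delta$ therefore gives
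$$8Y=I_4(\mathbf G^{\otimes4}\kappa)+6I_2(\mathbf G^{\otimes2}\kappa[\boldsymbol\Delta])+3\langle\kappa,\boldsymbol\Delta\otimes\boldsymbol\Delta\rangle, \tag{7}$$
where $\kappa[\boldsymbol\Delta]$ contracts two indices of $\kappa$ with $\boldsymbol\Delta$.

By (4), $q\langle\Delta-D,D'\rangle=o(\delta)$ and $q\langle D,D'\rangle=O(\delta)$ in $L^2$. By Hölder's inequality, replacing $\Delta$ by $D$ in $q\operatorname{tr}[(\Delta D')^2]$ costs $o(q\beta^4)$ in $L^1$. Thus
$$\mathbb E\,|\psi(\Delta,D')-\psi(D,D')|=o(\delta^2). \tag{8}$$

**Lemma B.2.** *We have $s_n\asymp\delta$, with absolute constants. In the critical regime,*
$$\mathbb E\langle D,D'\rangle^2\to\frac{2p^2\gamma^2}{15},\qquad\mathbb E\operatorname{tr}\big[(DD')^2\big]\to\frac{p\gamma^2}{15},\qquad s_n\to s .$$

*Proof.* Index coordinates by a lag in $\{0,\dots,T-1\}$ and a channel in $\{1,\dots,p\}$. Put $\mu=1+\min(i,j,k,l)$. Counting shared entries of $Z$ gives
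$$\mathbb E\,D_{ia,jb}D_{kc,ld}=\frac\mu n\Big(\mathbf 1_{\{i+l=j+k,\ a=c,\ b=d\}}+\mathbf 1_{\{i+k=j+l,\ a=d,\ b=c\}}\Big). \tag{9}$$
An interval of $h$ integers contains $(2h^3+h)/3$ solutions of $i+l=j+k$. Since $\mu^2=\sum_{u=0}^{\mu-1}(2u+1)$,
$$\Xi:=\sum_{i+l=j+k}\mu^2=\sum_{u=0}^{T-1}(2u+1)\frac{2(T-u)^3+(T-u)}3\sim\frac{T^5}{15}.$$
In particular $\Xi\asymp T^5$ for all $T\ge1$.

The quantity $\mathbb E\langle D,D'\rangle^2$ is the sum of the squares of (9). It lies between $2p^2\Xi/n^2$ and $4p^2\Xi/n^2$. Also
$$\mathbb E\operatorname{tr}\big[(DD')^2\big]=\sum\mathbb E[D_{ia,jb}D_{kc,ld}]\;\mathbb E[D_{jb,kc}D_{ld,ia}]$$
lies between $0$ and $\mathbb E\langle D,D'\rangle^2$, by Cauchy–Schwarz. This proves $s_n\asymp\delta$.

For fixed $p$, terms subject to two different lag relations contribute $O(T^4/n^2)$. The first sum is therefore asymptotic to $2p^2\Xi/n^2$. In the second sum, the only relation common to the two factors is $i+k=j+l$, and its two indicators force $a=b=c=d$. That sum is asymptotic to $p\Xi/n^2$. Now (6) gives $s_n^2\to(p^2q^2+pq)\gamma^2/60$. ∎

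**Lemma B.3.** *In both regimes $\mathbb E_{\mathsf Q}\widehat\Lambda^2\le1+O(\delta^2)$. In the critical regime $\mathbb E_{\mathsf Q}\widehat\Lambda^2\to e^{s^2}$.*

*Proof.* Gaussian integration gives
$$\mathbb E_{\mathsf Q}\widehat\Lambda^2=\mathbb E\det(I-\Delta\Delta')^{-q/2}=\mathbb Ee^\zeta,$$
where, on expanding the logarithm,
$$\zeta=\frac q2\langle\Delta,\Delta'\rangle+\frac q4\operatorname{tr}\big[(\Delta\Delta')^2\big]+O\big(\eta^2q\|\Delta\Delta'\|_2^2\big). \tag{10}$$

*Exponential moments.* Fix $\lambda>0$. Concentration in $\Delta$ gives
$$\mathbb Ee^{\lambda q\langle\Delta,\Delta'\rangle}\le\mathbb E\exp\Big(\lambda q\langle\mathbb E\Delta,\Delta'\rangle+O(\lambda^2)f_1^2\Big),\qquad f_1=q\epsilon\|\Delta'\|_2 .$$
Concentration in $\Delta'$ and Lemma B.1(c) give
$$\log\mathbb Ee^{\lambda q\langle\mathbb E\Delta,\Delta'\rangle}\lesssim_\lambda q\beta^4(1+q\epsilon^2)\lesssim\delta^2 .$$
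The function $f_1$ is $O(q\epsilon^2)$-Lipschitz, and $\mathbb Ef_1^4\lesssim\delta^4$ by (4).

The last two terms of (10) are $O(f_2^2)$, where $f_2=\sqrt q\,\|\Delta\Delta'\|_2$. This function is $O(\sqrt q\,\epsilon\eta)$-Lipschitz. By Hölder's inequality and independence, $\mathbb Ef_2^4\le q^2[\Delta]_4^8\lesssim\delta^4$.

So (2) applies to $f_1$ and $f_2$. Combining these bounds by Hölder's inequality, we get $\log\mathbb Ee^{\lambda\zeta}\lesssim_\lambda\delta^2$ for every fixed $\lambda>0$. This proves the first claim and shows that $e^\zeta$ is uniformly integrable.

*Replacing $\Delta$ by $D$.* In the critical regime, write
$$\langle\Delta,\Delta'\rangle-\langle D,D'\rangle=\langle\Delta-D,D'\rangle+\langle\Delta-\mathbb E\Delta,\Delta'-D'\rangle+\langle\mathbb E\Delta,\Delta'-D'\rangle .$$
The first two terms tend to zero in $L^2$ by (4) and the variance bound after it. The third has mean $\|\mathbb E\Delta\|_2^2\to0$ and variance $O(\epsilon^2\|\mathbb E\Delta\|_2^2)$. Since $\beta$ is bounded, Hölder's inequality handles the other terms of (10). Thus, in probability,
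$$\zeta=\frac q2\langle D,D'\rangle+\frac q4\operatorname{tr}\big[(DD')^2\big]+o(1).$$

*The limit.* The covariance operator $\mathcal C$ of $D$ has norm at most $2\epsilon^2$. Given $D'$, the variable $\langle D,D'\rangle$ is centered Gaussian with variance $\langle D',\mathcal CD'\rangle$. This quadratic form has mean $\operatorname{tr}\mathcal C^2=\mathbb E\langle D,D'\rangle^2$ and variance
$$2\operatorname{tr}\mathcal C^4\le8\epsilon^4\operatorname{tr}\mathcal C^2\to0 .$$
Hence $\langle D,D'\rangle$ converges in law to $\mathcal N(0,2p^2\gamma^2/15)$. By Poincaré's inequality,
$$\operatorname{Var}\operatorname{tr}\big[(DD')^2\big]\lesssim\epsilon^2\,\mathbb E\|DD'D\|_2^2\lesssim\epsilon^2m\alpha^6\to0 .$$
Uniform integrability and Lemma B.2 now give $\mathbb Ee^\zeta\to e^{s^2}$. ∎

### B.3 Proof of Theorem 3.1

**Small $\delta$.** Work in the small regime, with all $L^r$ norms taken under $\mathsf Q$. Lemma B.3 gives $\|\widehat\Lambda-1\|_{L^2}\lesssim\delta$. By (6)–(8) and Lemma B.2,
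$$\mathbb E_{\mathsf Q}[(\widehat\Lambda-1)Y]=\mathbb E\psi(\Delta,D')=s_n^2+o(\delta^2)\gtrsim\delta^2 .$$
By Hölder's inequality and hypercontractivity, the left side is at most
$$\|\widehat\Lambda-1\|_{L^1}^{1/2}\,\|\widehat\Lambda-1\|_{L^2}^{1/2}\,\|Y\|_{L^4}\lesssim\delta^{3/2}\|\widehat\Lambda-1\|_{L^1}^{1/2}.$$
So $\|\widehat\Lambda-1\|_{L^1}\asymp\delta$, and (5) gives $\mathrm{TV}(\mathsf P,\mathsf Q)\asymp\delta$.

Thus there is no sequence with $\delta\to0$ along which $\mathrm{TV}/\delta$ tends to $0$ or $\infty$. The theorem follows for all $\delta\le\delta_0$, for some absolute $\delta_0>0$.

**Large $\delta$.** For $\delta>\delta_0$ only the lower bound needs proof. Decreasing one of $p,q,T$ by one passes to a marginal, so it cannot increase the distance. It divides $\delta$ by at most $2^{5/2}<6$. Repeating this, we reach either $\delta\in(\delta_0/6,\delta_0]$, where the bound is known, or $p=q=T=1$ with $n<1/\delta_0$. In these finitely many remaining cases the distance is positive, because $\mathbb E_{\mathsf P}X_0^4=3+6/n$. ∎

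### B.4 Proof of Theorem 3.2

The case $\gamma=0$ follows from Theorem 3.1. The case $\gamma=\infty$ follows from finite $\gamma$ by monotonicity in $T$. So assume the critical regime.

**The law of $Y$ under $\mathsf Q$.** By (9), the entries of $\kappa$ are $O(T/n)$. Fixing one, two or three indices leaves $O(T^2)$, $O(T)$ or $O(1)$ nonzero entries, respectively. By the Schur test, the $1|3$ and $2|2$ flattenings have operator norm $O(T^2/n)=O(\epsilon^2)$. The criterion in Appendix A shows that $Y$ converges to $\mathcal N(0,s^2)$.

**The law of $Y$ under $\mathsf P$.** By (5) we may work under $\widehat{\mathsf P}$ and use (7).

- Since $\|\mathbf G-I\|=O(\eta)$, the first term is $I_4(\kappa)+o(1)$ in $L^2$.
- The second term has $L^2$ norm $\lesssim\epsilon^2(\mathbb E\|\Delta\|_2^2)^{1/2}\lesssim\epsilon$.
- By (6) and (8), the third term is $3\langle\kappa,\mathbf D\otimes\mathbf D\rangle+o(1)$ in $L^1$. This quadratic form has mean $8s_n^2$. By Poincaré's inequality its variance is $\lesssim\epsilon^6\,\mathbb E\|D\|_2^2\to0$.

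Therefore $Y$ converges to $\mathcal N(s^2,s^2)$.

**The likelihood ratio.** For $b>0$ put $\Lambda_b=\min(e^{Y-s^2/2},b)$. Then
$$\mathbb E_{\mathsf Q}(\widehat\Lambda-\Lambda_b)^2=\mathbb E_{\mathsf Q}\widehat\Lambda^2-2\,\mathbb E_{\widehat{\mathsf P}}\Lambda_b+\mathbb E_{\mathsf Q}\Lambda_b^2 .$$
Let $n\to\infty$ and then $b\to\infty$. By Lemma B.3 and the two normal limits, each of the three expectations on the right tends to $e^{s^2}$. Since $Y$ is tight, $\widehat\Lambda-e^{Y-s^2/2}\to0$ in $\mathsf Q$-probability.

The density $\Lambda=d\mathsf P/d\mathsf Q$ exists because $K^{\mathsf T}K$ is almost surely invertible (Lemma C.1). By (5), $\Lambda-\widehat\Lambda\to0$ in $L^1$. This proves (b). Finally, for a standard normal variable $g$,
$$\mathrm{TV}(\mathsf P,\mathsf Q)=1-\mathbb E_{\mathsf Q}\min(\Lambda,1)\to1-\mathbb E\min(e^{sg-s^2/2},1)=\operatorname{erf}(s/\sqrt8).\qquad∎$$

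### B.5 Proof of Theorem 4.1

We show that training multiplies both initial laws by asymptotically the same density, and that this density depends essentially on finitely many lags.

Sums over lags run over $j<T$ in case (i) and over $j<T_0$ in case (ii). Write $\theta=(W,F,C)$, $\mathcal L(\theta)=\ell(L(\theta))$, $\boldsymbol\rho=\operatorname{diag}(\rho_jI)$ and
$$|L|_*^2=\sum_j\omega_j^2\|L_j\|_2^2 .$$
In this subsection $\theta_u$ denotes the RNN parameters at time $u$.

**The two densities.** Gradient flow satisfies $|\theta_u-\theta_0|^2\le u\,\mathcal L(\theta_0)$. It therefore exists for all $u\ge0$, and its time-$t$ map is a diffeomorphism onto its image. Let $h$ be the density of the law of $\theta_t$ with respect to the law of $\theta_0$.

The coefficient $L_j$ is homogeneous of degrees $j,1,1$ in $W,F,C$. By Euler's identity,
$$\frac d{du}\Big(\frac{\|W\|_2^2}{2\nu_W}+\frac{\|F\|_2^2}{2\nu_F}+\frac{\|C\|_2^2}{2\nu_C}\Big)=-\sum_j\omega_j\langle L_j,\nabla_j\ell(L)\rangle .$$
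Liouville's formula then gives
$$\log h(\theta_t)=\int_0^t\Big(\operatorname{tr}\nabla^2\mathcal L(\theta_u)-\sum_j\omega_j\langle L_j,\nabla_j\ell(L)\rangle\Big|_{L=L(\theta_u)}\Big)du. \tag{11}$$

The convolution follows $\dot L=-\boldsymbol\rho\nabla\ell(L)$, and $\rho_j/v_j=\omega_j$. So $f=d\mathsf Q_t/d\mathsf Q_0$ is given by the same formula, with the trace replaced by $\operatorname{tr}(\mathcal A\boldsymbol\rho\mathcal A^{\mathsf T})$ and the integral taken along the convolutional trajectory ending at $L$.

This vector field is affine, with coefficients uniformly bounded for $|\cdot|_*$, and $\sum_j\rho_j$ is bounded. Hence $f$ and $\log f$ are bounded and Lipschitz on each $|\cdot|_*$-ball, uniformly in $n$.

**Comparing the densities.** In case (i), choose $k$ with $(k+1)\nu_W^{k/2}<1/2$. By [BY86], with probability tending to one, the following hold throughout the ball $|\theta-\theta_0|\le n^{1/4}$: the matrices $A=W/\sqrt n$, $F/\sqrt n$, $C/\sqrt n$ have bounded norm, and $\|A^k\|\le1/2$. So $\|A^j\|$ decays geometrically there.

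Differentiating the product $L_j$, we find a constant $r<1$ such that each entry of $L_j$ satisfies, on this ball,
$$|\nabla L_j|\lesssim r^j,\qquad\|\nabla^2L_j\|+|\operatorname{tr}\nabla^2L_j|\lesssim r^j/\sqrt n. \tag{12}$$
For the trace we used the identity
$$\operatorname{tr}\nabla^2L_j=2n^{-3/2}\sum_{a+b+c=j-2}CA^a(A^b)^{\mathsf T}A^cF .$$
Averaging over $C$ also gives $\mathbb E[\|L_j(\theta_0)\|_2^2\mid W,F]\lesssim r^{2j}$ for all $j$, with probability tending to one. In case (ii) these bounds hold for $j<T_0$ without any decay.

It follows that $|L(\theta_0)|_*$ is tight. The contribution of the lags $j\ge j_0$ to it tends to zero in probability as $n\to\infty$ and then $j_0\to\infty$. Also $\mathcal L(\theta_0)$ is tight, and so are $|\theta_u-\theta_0|$ and $|\nabla\ell(L(\theta_u))|$, uniformly for $u\le t$.

Let $\Theta_{jk}$ be the matrix of inner products between the gradients of the entries of $L_j$ and $L_k$. Applied to impulse inputs, [E+21, Theorem 3.3(b)] states that $\Theta_{jk}(\theta_0)\to\rho_j\mathbf 1_{j=k}I$ for fixed $j,k$. With (12), this gives
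$$\sup_{u\le t}\sum_{j,k}\omega_j\big\|\Theta_{jk}(\theta_u)-\rho_j\mathbf 1_{j=k}I\big\|\to0\quad\text{in probability.}$$
The RNN obeys $\dot L=-\Theta\nabla\ell(L)$. So $|L(\theta_t)|_*$ is tight, and by Grönwall's inequality its trajectory is within $o(1)$, in $|\cdot|_*$, of the convolutional trajectory with the same endpoint. Moreover,
$$\operatorname{tr}\nabla^2\mathcal L=\operatorname{tr}(\mathcal A\Theta\mathcal A^{\mathsf T})+\sum_j\langle\nabla_j\ell,\operatorname{tr}\nabla^2L_j\rangle=\operatorname{tr}(\mathcal A\boldsymbol\rho\mathcal A^{\mathsf T})+o(1).$$
By (11),
$$h(\theta_t)/f(L(\theta_t))\to1\quad\text{in probability.} \tag{13}$$

**Transferring the distance.** Fix $\varepsilon>0$. Let $\chi$ be a Lipschitz cutoff, equal to one on a large $|\cdot|_*$-ball and zero outside twice that ball. For large $j_0$ put
$$\phi(L)=(\chi f)(L_0,\dots,L_{j_0-1},0,\dots,0).$$
This function is bounded uniformly in $n$. Choose the ball first, using tightness. Then choose $j_0$ so that $\mathbb E|\chi f-\phi|\le\varepsilon/4$ under both initial laws for large $n$. By (13), for large $n$ and all events $E$,
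$$\mathsf P_t(E)\le\mathbb E_{\mathsf P_0}[\phi\mathbf 1_E]+\varepsilon,\qquad\mathsf Q_t(E)\le\mathbb E_{\mathsf Q_0}[\phi\mathbf 1_E]+\varepsilon .$$

We have $\mathbb E_{\mathsf Q_0}\phi\le1+\varepsilon/4$. Theorem 3.1, applied to $j_0$ lags, gives $\mathbb E_{\mathsf P_0}\phi=\mathbb E_{\mathsf Q_0}\phi+o(1)$. Passing to complements shows that both displayed inequalities are equalities up to $O(\varepsilon)$. Therefore
$$1-\mathrm{TV}(\mathsf P_t,\mathsf Q_t)=\mathbb E_{\mathsf Q_0}[\phi\min(\Lambda,1)]+O(\varepsilon),\qquad\mathbb E_{\mathsf Q_0}\phi=1+O(\varepsilon),$$
where $\Lambda$ is the density of the absolutely continuous part of $\mathsf P_0$ with respect to $\mathsf Q_0$.

If $\gamma=0$ or $\gamma=\infty$, then $\min(\Lambda,1)$ tends in probability to $1$ or $0$, and the claim follows on letting $\varepsilon\to0$.

Otherwise, Theorem 3.2(b) lets us replace $\Lambda$ by $e^{Y-s^2/2}$. By (9), only $O(j_0T^2)$ nonzero entries of $\kappa$ involve a lag below $j_0$, and each is $O(j_0/n)$. Deleting them changes $Y$ by $o(1)$ in $L^2$ and makes it independent of $\phi$ under $\mathsf Q_0$. The expectation thus factorizes asymptotically. Letting $\varepsilon\to0$ completes the proof. ∎

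## C A Triangular Recursion for the Gram Matrix

This appendix proves Lemma B.1. Let $S=V+N$ be an $m\times m$ matrix with independent entries. Here $V$ is diagonal with $V_k\sim\chi_{n-k+1}/\sqrt n$, and $N$ is strictly upper triangular with $\mathcal N(0,1/n)$ entries.

Write $M^{(k)}$ for the leading $k\times k$ corner of $M$, and put
$$\sigma M=I+\tau(M-I)=I_p\oplus M^{(m-p)} .$$
The map $\sigma$ is multiplicative on upper triangular matrices.

**Lemma C.1.** *One can realize $K^{\mathsf T}K=R^{\mathsf T}R$, where $R$ is the invertible upper triangular matrix determined by $R=S\,\sigma(R)$. The matrix $U=R^{-1}-I$ satisfies*
$$U=\Sigma[I-V]-\Sigma N+\Sigma[U(I-V)]-\Sigma[UN]. \tag{14}$$
*For two values $S,\widetilde S$, the corresponding solutions satisfy*
$$R-\widetilde R=\widetilde R\;\Sigma\big[\widetilde R^{-1}(S-\widetilde S)\,\sigma(R)\big]. \tag{15}$$

*Proof.* Let $w_1,\dots,w_p$ be the columns of $B$. For $k>p$ put $w_k=Au_{k-p}$, where $u_1,u_2,\dots$ is the Gram–Schmidt orthonormalization of $w_1,w_2,\dots$.

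The unit vector $u_{k-p}$ is determined by the earlier $w$'s, and it is orthogonal to every vector to which $A$ has already been applied. Hence the $w_k$ are independent $\mathcal N(0,I/n)$. Bartlett's decomposition gives $[w_1,\dots,w_m]=[u_1,\dots,u_m]S$, with $S$ distributed as above.

The columns of $K$ satisfy $K_k=AK_{k-p}$ for $k>p$. By induction on $k$, we get $K=[u_1,\dots,u_m]R$ with $R$ upper triangular, and $K=[w_1,\dots,w_m]\sigma(R)$. Thus $R=S\sigma(R)$. This equation determines $R$ column by column, with positive diagonal.

It follows that $R^{-1}S=\sigma(R^{-1})$. So $(1-\tau)U=(I+U)(I-S)$, which is (14). Finally, $M=\widetilde R^{-1}R$ satisfies $M=\widetilde R^{-1}S\sigma(R)$ and $\sigma M=\widetilde R^{-1}\widetilde S\sigma(R)$. Since $M-\sigma M=(1-\tau)(M-I)$, we obtain (15). ∎

Let $\mathcal F_k$ be generated by $V$ and the first $k$ columns of $N$. Note that $U^{(k)}$ is $\mathcal F_k$-measurable.

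**Lemma C.2.** *Suppose the $k$th column of $M$ is $Q_kNe_k$, where $Q_k$ is $\mathcal F_{k-1}$-measurable and $\|Q_k\|\le1$. Then $\mathbb EM=0$, and $\mathbb E\|\Sigma M\|_r^r\lesssim_rm\alpha^r$ for every even $r$.*

*Proof.* Given $\mathcal F_{k-1}$, the $k$th column is centered Gaussian with some covariance $\Omega_k\preceq I/n$. Add $(I/n-\Omega_k)^{1/2}g_k$ to it, where the $g_k$ are fresh independent standard Gaussian vectors. The resulting matrix $\Gamma$ has independent $\mathcal N(0,1/n)$ entries, and $\mathbb E[\Gamma\mid S]=M$. By Jensen's inequality it suffices to bound $\Sigma\Gamma$.

Entries of $\Sigma\Gamma$ in a common row or column lie on different diagonals, so they are independent. Each has variance at most $T/n$. Both matrices in the Khintchine inequality are therefore diagonal, with entries at most $mT/n=\alpha^2$. ∎

**Proof of Lemma B.1.** Each $V_k$ is an $n^{-1/2}$-Lipschitz function of a standard Gaussian vector, and
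$$\mathbb EV_k=1-\frac k{2n}+O\Big(\frac1n+\frac{k^2}{n^2}\Big). \tag{16}$$
Since $T(n^{-1/2}+m/n)\lesssim\alpha$, it follows that
$$\mathbb E\,(T\|I-V\|_r)^r\lesssim_rm\alpha^r. \tag{17}$$

**The operator norm.** Let $M$ have $k$th column $\mathbf 1\{\|U^{(k-1)}\|\le\eta\}\,UNe_k$. This column involves only the corner $U^{(k-1)}$, so Lemma C.2 applies to $M/\eta$. It also applies to $N$.

By (17) and Markov's inequality with large $r$, outside an event of negligible probability we have
$$T\|I-V\|,\quad\|\Sigma N\|,\quad\|\Sigma M\|\ \le\ \eta/4 .$$
Suppose these bounds hold and $\|U^{(k-1)}\|\le\eta$. Then $UN$ and $M$ agree in their first $k$ columns. Taking corners in (14) gives
$$\|U^{(k)}\|\le\tfrac34\eta+\tfrac14\eta\|U^{(k)}\|,$$
so $\|U^{(k)}\|\le\eta$. By induction, the event $\mathcal G=\{\|U\|\le\eta\}$ fails with negligible probability. On $\mathcal G$ we have $UN=M$.

**Part (a).** Regard $\mathcal G$ as a set of values of $S$. On it, $R$, $R^{-1}$ and $\sigma(R)$ have norm at most $2$, and $\|R^{\mathsf T}R-I\|\le3\eta$. By (15), the map $S\mapsto R^{\mathsf T}R-I$ is $32T$-Lipschitz on $\mathcal G$ in Frobenius norm.

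Extend it to all $S$ by Kirszbraun's theorem. Then project onto the convex set of symmetric matrices of operator norm at most $3\eta$. This defines $\Delta$. Since $S$ is an $n^{-1/2}$-Lipschitz function of a standard Gaussian vector, (a) follows.

**Part (b).** Put $\bar U=U\mathbf 1_{\mathcal G}$. Up to a term with negligible moments, (14) becomes
$$\bar U=\Sigma[I-V]-\Sigma N+\Sigma[\bar U(I-V)]-\Sigma M. \tag{18}$$
By Lemma C.2 and (17),
$$[\bar U+\Sigma(S-I)]_4\lesssim\eta\beta,\qquad[\bar U]_4\lesssim\beta. \tag{19}$$
Expanding $R=(I+U)^{-1}$ on $\mathcal G$ gives
$$\Delta=-U-U^{\mathsf T}+U^2+(U^2)^{\mathsf T}+U^{\mathsf T}U+\mathcal R, \tag{20}$$
where $\|\mathcal R\|_2\lesssim\eta\|U\|_4^2$ and $\|\mathcal R\|_4\lesssim\eta^2\|U\|_4$. Hence
$$[\Delta-\Sigma(S+S^{\mathsf T}-2I)]_4\lesssim\eta\beta .$$

As $\nu\to\infty$, the variable $2(\chi_\nu-\mathbb E\chi_\nu)$ converges in law to $\mathcal N(0,2)$ and has uniformly sub-Gaussian tails. Quantile coupling therefore gives independent $z_k\sim\mathcal N(0,2/n)$ with
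$$\|2(V_k-\mathbb EV_k)-z_k\|_{L^4}=o(n^{-1/2}),$$
uniformly in $k$. Take $Z=N+N^{\mathsf T}+\operatorname{diag}(z_k)$. Then
$$[\Sigma(S+S^{\mathsf T}-2I)-D]_4\le Tm^{1/4}\big(o(n^{-1/2})+O(m/n)\big)=o(\beta).$$
The moment bounds for $D$ follow from Lemma C.2 applied to $N$, and from $\|\Sigma\|\le T$ applied to the diagonal part. This proves (b).

**Part (c).** Take expectations in (18) and (20), and use $\mathbb EM=0$. With $E=\Sigma\,\mathbb E[\bar U(I-V)]$, we get, up to $O(\eta\beta^2)$ in Frobenius norm,
$$\mathbb E\Delta=-2\,\Sigma\,\mathbb E[I-V]-E-E^{\mathsf T}+\mathbb E\big[\bar U^2+(\bar U^2)^{\mathsf T}+\bar U^{\mathsf T}\bar U\big]. \tag{21}$$
By (16), the first term has Frobenius norm $\lesssim T\sqrt m\,(m/n)=\beta^2$. The other terms are $O(\beta^2)$ by Hölder's inequality, (17) and (19). This proves the first claim.

Now assume the critical regime, so that $m,T\to\infty$ and $\beta$ is bounded. The matrix $\Sigma[I-V]$ is diagonal. Each entry is a sum of at most $T$ independent terms and has $L^4$ norm $\lesssim\sqrt{T/n}+\alpha^2=o(\alpha)$. So (19) gives $[\bar U+\Sigma N]_4=o(\beta)$. We may therefore replace $\bar U$ by $-\Sigma N$ in (21), including in $E$, at a cost $o(\beta^2)$.

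After this replacement $E$ vanishes, because $N$ is centered and independent of $V$. In the $(i,k)$ entry of $\mathbb E(\Sigma N)^2$, only the middle index $(i+k)/2$ can contribute, and it contributes at most $T/n$. That matrix thus has Frobenius norm at most $mT/n=o(\beta^2)$.

The two remaining matrices are diagonal. Their $k$th entries are
$$\big(-2\,\Sigma\,\mathbb E[I-V]\big)_{kk}=-\sum_{a\ge0:\,ap<k}\frac{k-ap}n+O\Big(\frac Tn+\frac{Tm^2}{n^2}\Big),$$
$$\big(\mathbb E(\Sigma N)^{\mathsf T}\Sigma N\big)_{kk}=\sum_{a\ge0:\,ap<k}\frac{k-ap-1}n .$$
They cancel up to $O(\alpha^2(1/m+m/n))=o(\alpha^2)$. Hence $\|\mathbb E\Delta\|_2=o(\beta^2)\to0$. ∎
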